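# The Longest Branch That Maximum Likelihood Can Miss on a Short Tree When the Rate Distribution Is Misspecified

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximum likelihood can converge to a wrong tree topology if it ignores variation of substitution rates across characters. The usual remedy is to fit a family of rate distributions, which is unlikely to contain the true one. We ask how long a branch the method can then miss, given unlimited data. We assume a reversible substitution process with positive rates and a true rate distribution with finite moments. The number $N$ of taxa is fixed, pendant branches have lengths of order $t$, internal branches are no longer than $t$, and $t$ is small.

If some member of the family matches the first $m-1$ true moments and has a finite $m$th moment, and $N\ge 2m$, then every branch longer than a constant times $t^{1+m/2}$ is recovered. For $k$ freely estimated rate classes, more than $k$ true rates, and $N>4k$, the longest branch that can be missed has exact order $t^{k+1}$. For the gamma family the exact order is $t^{5/2}$, provided that $N\ge7$ and the true distribution is more skewed than the gamma distribution with the same mean and variance. Finally, if the true distribution is determined by its moments, every family of finite-variance distributions that cannot approximate it fails to single out the true topology on some tree.

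## 1. INTRODUCTION

Characters evolve at different rates, and a method of tree reconstruction that overlooks this can fail however many characters it is given. Chang [1] proved this for maximum likelihood with a single rate, using four taxa and a fraction of invariable characters. For distance methods he also located the boundary of the failure. In his example, with half of the characters invariable and two long branches of small length $\nu$, the internal branch is lost when it is shorter than about $\nu^2/2$. The same square law appears in Felsenstein's [2] example for parsimony.

Chang expected likelihood methods that model rate variation to do better, and he left open how much better. Such methods are now routine. They fit a gamma distribution [3], a discretized gamma distribution [4], or several rate classes with free rates and weights [5]. There is no reason to suppose that any of these families contains the true distribution. It is therefore natural to ask what becomes of the square law when the fitted family is richer but still wrong. How much does one more rate class buy?

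We show that it buys exactly one more power of the branch length. Fix the number $N$ of taxa, and consider trees whose pendant branches have lengths comparable to $t$ and whose internal branches are no longer than $t$. Let $\lambda(t)$ be the supremum of the lengths of branches that maximum likelihood can fail to recover from unlimited data. Table 1 gives the order of $\lambda(t)$ as $t\to0$. The results hold for any number of character states, and the rate matrix may be known or estimated within a compact set.

**TABLE 1.** Exact order of the longest branch that can be missed. The true rate distribution $\mu$ has mean 1 and finite moments $\mu_j$.

| Fitted family | Condition on $\mu$ | Taxa | Order of $\lambda(t)$ |
|---|---|---|---|
| $k$ free classes | more than $k$ support points | $N>4k$ | $t^{k+1}$ |
| $k$ free classes and an invariable class | more than $k$ positive support points | $N>4k+2$ | $t^{k+3/2}$ |
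| gamma | $\mu_3>\mu_2(2\mu_2-1)$ | $N>6$ | $t^{5/2}$ |

In each row the exponent is $1+m/2$, where $m$ is the order of the first moment that the family cannot match. One might have expected $m$ itself, since matching $m-1$ moments reproduces every pattern probability to within $O(t^m)$. However, a deficient $m$th moment makes groups of $m$ long branches attract one another, and forming such a group gains order $t^m$ in log likelihood per character. A true branch of length $g$ that joins two taxa is worth only order $g^2/t^2$. It is sacrificed when it stands in the way of the group and $g$ is below order $t^{1+m/2}$. Section 4 shows that nothing worse can happen, and Section 5 shows that this does happen. Section 6 shows that, for essentially any misspecified family, $\lambda(t)$ is positive once there are enough taxa.

The closest earlier theorems concern a fitted model with a single rate. Štefankovič and Vigoda [6] extended the inconsistency in [1] to mixtures of two nearly equal sets of branch lengths and to four-state models. Matsen and Steel [7] showed that a mixture on one topology can equal an unmixed model on another. Susko et al. [8] proved inconsistency of distance methods under several forms of misspecification, and Ferretti et al. [9] documented biased branch lengths under the discretized gamma model. A separate line of work asks whether the true model is identifiable. This can fail for arbitrary rate distributions [10], while there are positive results for gamma rates [11] and for large trees [12]. We know of no earlier result giving the size of the zone of inconsistency when a wrong family of rate distributions is fitted.

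Two of our tools have clear precedents. Likelihoods on short trees were estimated by counting changes by Tuffley and Steel [13], and Roch and Steel [14] used such estimates to show that a different misspecified likelihood rejects a caterpillar tree. Matching moments with a finite mixture is classical; see Lindsay [15].

## 2. TREES AND MIXTURE MODELS

Characters take values in a finite set of at least two states. A *rate matrix* $Q$ is reversible and has positive off-diagonal entries. We write $\pi$ for its stationary distribution, put $J_{ab}=\pi_aQ_{ab}$ for $a\ne b$, and normalize so that $\sum_{a\ne b}J_{ab}=1$. Fix a compact set $\mathcal Q$ of rate matrices. It may consist of a single matrix, such as the symmetric two-state matrix used in [1].

A *topology* is an unrooted binary tree whose leaves are the $N\ge4$ taxa. We identify each branch with the split of the taxa that it induces, and we name a split by either of its sides. The branch $U$ has a length $s_U\in[0,\infty)$. If $U$ is not a split of the tree, we put $s_U=0$.

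A *model* consists of a topology, branch lengths, a matrix $Q\in\mathcal Q$, and a probability distribution $F$ on $[0,\infty)$. It gives a pattern $x$ of states at the taxa the probability

$$L(x)=\int L_\rho(x)\,F(d\rho),$$

where $L_\rho$ is the stationary Markov model with transition matrix $\exp(\rho s_UQ)$ on branch $U$. We also use $L$ to denote the model. Multiplying all rates by a positive constant and dividing all lengths by it does not change the pattern probabilities; we call this *rescaling*. A model with an internal branch of length zero belongs to more than one topology.

Characters are drawn independently from a true model $P$, with topology $\mathcal T$, lengths $g_U$, matrix $Q^\circ\in\mathcal Q$, and rate distribution $\mu$. Throughout, $\mu$ has mean 1 and finite moments $\mu_j$ of all orders. Fix $\kappa\in(0,1)$. The true tree has *scale* $t$ if its pendant lengths lie in $[\kappa t,t]$ and its internal lengths lie in $[0,t]$.

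Put $f(p,q)=p\log(p/q)-p+q\ge0$. For distributions $R$ and $L$ on patterns, define

$$D(R,L)=\sum_x f(R(x),L(x)),\qquad H(R,L)^2=\sum_x\Big(\sqrt{R(x)}-\sqrt{L(x)}\Big)^2,$$

and $\chi^2(R,L)=\sum_x(R(x)-L(x))^2/L(x)$. The Hellinger distance $H$ is a metric, and $H^2\le D\le\chi^2$ holds term by term.

The investigator chooses a family $\mathcal F$ of rate distributions, which we may assume to be closed under rescaling. The *misfit* $S_R(\mathcal T')$ of a topology $\mathcal T'$ is the infimum of $D(R,L)$ over all models on $\mathcal T'$ with $F\in\mathcal F$. The *maximum likelihood topologies* for $R$ are those of least misfit. When $R$ is the empirical distribution of the characters, this is the usual definition. The fitted lengths are unrestricted, and the infimum need not be attained.

An internal branch of $\mathcal T$ is *recovered* if, with probability 1, it belongs to every maximum likelihood topology for all sufficiently large samples. It is *rejected* if, with probability 1, it belongs to none of them for all sufficiently large samples. We define $\lambda(t)$ to be the supremum of the lengths of internal branches that are not recovered, over all true trees of scale $t$ with positive branch lengths. If there are no such branches, $\lambda(t)=0$.

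The letters $c$ and $C$ denote positive constants that may change from line to line. These constants, and those implied by $O(\cdot)$, may depend on $N,\kappa,\mathcal Q,\mu$, and $\mathcal F$, but not on $t$ or on the tree. We write $u\wedge v$ for $\min(u,v)$.

## 3. FAMILIES OF RATE DISTRIBUTIONS

Write $G_j$ for the $j$th moment of a distribution $G$. For $m\ge2$, we say that $\mathcal F$ *falls short of $\mu$ at order $m$* if it has a member $G$ with the following two properties.

(i) $G_j=\mu_j$ for $j<m$, and $G_m<\mu_m$.

(ii) If a sequence in $\mathcal F$ converges weakly to a distribution whose first $m-1$ moments are those of $\mu$, then the limit is $G$, and the moments of order $m+1$ of the sequence are bounded.

We use the standard facts about Gaussian quadrature [16, Chapter 3]. A distribution with finite moments and more than $k$ support points shares its first $2k-1$ moments with a distribution having exactly $k$ atoms. These atoms lie in the interior of the convex hull of the support, and the moment of order $2k$ of the quadrature is strictly smaller than the original one. No other distribution with at most $k$ atoms has the same first $2k-1$ moments.

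***PROPOSITION 3.1***

*(a) The distributions with at most $k$ support points fall short at order $2k$ of every $\mu$ with more than $k$ support points.*

*(b) The distributions with at most $k$ positive support points fall short at order $2k+1$ of every $\mu$ with more than $k$ positive support points.*

*(c) The gamma distributions fall short at order 3 of every $\mu$ with $\mu_3>\mu_2(2\mu_2-1)$.*

*Proof.* For (a), let $G$ be the Gaussian quadrature of $\mu$. A limit as in (ii) has at most $k$ atoms, so it is $G$. Since $G$ has exactly $k$ atoms, all atoms of the sequence converge to those of $G$, and the supports are bounded.

For (b), let the quadrature of the probability distribution $\rho\,\mu(d\rho)$ have atoms $\rho_i>0$ and weights $w_i$. Put $p(\rho)=\prod_i(1-\rho/\rho_i)^2$. Since $(1-p)/\rho$ is a polynomial of degree $2k-1$,

$$\sum_i w_i/\rho_i=\int(1-p)\,d\mu<1.$$

Let $G$ give mass $w_i/\rho_i$ to $\rho_i$ and the remaining mass to 0. Then (i) holds. A limit $F$ as in (ii) has at most $k$ positive support points, so $\rho\,F(d\rho)$ is the quadrature and $F=G$. The supports are bounded as in (a).

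For (c), the hypothesis implies $\mu_2>1$. The gamma distribution with mean 1 and second moment $\mu_2$ has third moment $\mu_2(2\mu_2-1)$, which gives (i). If gamma distributions converge to a nondegenerate limit, their shape and scale parameters converge in $(0,\infty)$, which gives (ii). ■

## 4. BRANCHES THAT ARE RECOVERED

### 4.1. *ESTIMATES FOR SHORT TREES*

A *history* for a pattern $x$ is an assignment of states to all nodes that extends $x$. Let $E$ be the set of branches on which it changes state. The least possible size of $E$ is the *parsimony score* of $x$. Uniformly over $\mathcal Q$ and $u\ge0$, the diagonal entries of $e^{uQ}$ are bounded away from zero, and the other entries lie between $c(u\wedge1)$ and $C(u\wedge1)$. Hence

$$c\prod_{e\in E}(\rho s_e\wedge1)\ \le\ \text{probability of the history at rate }\rho\ \le\ C\prod_{e\in E}(\rho s_e\wedge1).\tag{4.1}$$

In particular, on a true tree of scale $t$, a pattern of parsimony score $p$ has probability $O(t^p)$.

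For a nonempty proper set $U$ of taxa and states $a\ne b$, let $x^U_{ab}$ be the pattern equal to $b$ on $U$ and to $a$ elsewhere. We write $x^U$ when the choice of states is immaterial. Let $h(x)$ be $N$ minus the largest number of taxa that share a state in $x$.

A fitted distribution may put a little mass on very large rates, so we work with the truncated moments

$$M_j=\int(\rho\wedge t^{-1})^j\,F(d\rho).$$

Suppose that the pendant lengths are at least $ct$. Considering the history that gives every internal node the commonest state of $x$, and then using Jensen's inequality, we obtain

$$L(x)\ge c\,t^{h(x)}M_{h(x)}\ge c\,(tM_1)^{h(x)}.\tag{4.2}$$

If $s_V=O(t)$, then $\rho s_V\wedge1\ge c(s_V/t)(\rho t\wedge1)$. Therefore

$$\text{a history that changes only on }V\text{ has probability at least }c\,s_VM_1.\tag{4.3}$$

Let $A_j(x)$ be the coefficient of $\rho^j$ in the Taylor series of $L_\rho(x)$. It is a homogeneous polynomial of degree $j$ in the lengths, and it vanishes if $x$ has parsimony score greater than $j$. On the constant pattern $a$ we have $A_0=\pi_a$, and

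$$A_1(x^U_{ab})=J_{ab}\,s_U.$$

A superscript $\circ$ marks the corresponding quantities for the true model. We measure the difference between the two sets of parameters by

$$d=\max\Big\{\max_a|\pi_a-\pi_a^\circ|,\ \max_{a\ne b}|J_{ab}-J^\circ_{ab}|,\ t^{-1}\max_U|s_U-g_U|\Big\}.$$

***LEMMA 4.1***

*Let $P$ have scale $t$, and let $L$ be a model on any topology with all lengths $O(t)$. For fixed $m$ and $j$,*

$$L(x)=\sum_{i<m}M_iA_i(x)+O(t^mM_m),\qquad P(x)=\sum_{i<m}\mu_iA^\circ_i(x)+O(t^m),$$

*and $|A_j(x)-A_j^\circ(x)|\le Ct^jd$.*

*Proof.* Put $y=\rho\wedge t^{-1}$. Then $L_\rho(x)=\sum_{i<m}y^iA_i(x)+O((ty)^m)$. This is Taylor's theorem when $\rho t\le1$. When $\rho t>1$, every term is $O(1)$ and $ty=1$. Integration gives the first formula. The second follows because the $i$th truncated moment of $\mu$ differs from $\mu_i$ by at most $t^{m-i}\mu_m$.

To compare $A_j$ with $A_j^\circ$, first shrink to zero the true branches that are absent from the other topology, then adjust the lengths within that topology, and finally change the rate matrix. Along this path the derivatives of $A_j$ in the lengths are $O(t^{j-1})$. The coefficients of $A_j$ are Lipschitz functions of $(\pi,J)$ on $\mathcal Q$. The bound follows. ■

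The next lemma supplies patterns from which the $j$th moment can be read on two topologies at once.

***LEMMA 4.2***

*If $2j\le N$, then for any two topologies there is a set $U$ of $j$ taxa such that $x^U$ has parsimony score $j$ on both.*

*Proof.* Choose any $2j$ taxa. On each topology, pair them so that the $j$ connecting paths have the least total number of branches. No two of these paths share a branch, since otherwise exchanging partners would reduce the total. The union of the two pairings is a union of even cycles, so it has a proper two-coloring, with $j$ taxa of each color. Let $U$ be one color class. On either topology, a history for $x^U$ must change on each of the $j$ paths. Changes on the $j$ pendant branches of $U$ suffice. ■

### 4.2. *MODELS CLOSE TO THE TRUE MODEL*

The following proposition makes no assumption about the fitted rate distribution.

***PROPOSITION 4.3***

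*Let $m\ge2$, $N\ge2m$, and $B>0$. Let $P$ have scale $t$, and let $L$ be any model, with topology $\mathcal T'$, such that $H(P,L)\le Bt^{m/2}$. If $t$ is sufficiently small, then $L$ can be rescaled so that the following hold, with constants that may depend on $B$.*

*(a) $M_1=1$, $M_m=O(1)$, all lengths are $O(t)$, and the pendant lengths are at least $\kappa t/2$.*

*(b) $d=O(t^{(m-1)/2})$, and $M_j-\mu_j=O(t^{(m-j)/2})$ for $j<m$.*

*(c) Every branch $V$ of $\mathcal T$ that is absent from $\mathcal T'$ has $g_V=O(t^{1+m/2})$.*

*Proof.* The hypothesis gives

$$|L(x)-P(x)|\le2Bt^{m/2}\sqrt{P(x)}+B^2t^m.\tag{4.4}$$

Thus a pattern of parsimony score $p\le m$ on $\mathcal T$ has $L(x)=O(t^p)$ and $L(x)-P(x)=O(t^{(m+p)/2})$.

We first choose the scale. Put

$$\varphi(s)=\int(\rho s\wedge1)\,F(d\rho),\qquad\psi(s)=\int(\rho s\wedge1)^2F(d\rho).$$

By (4.1), each branch $e$ of $\mathcal T'$ satisfies $\varphi(s_e)\le CL(x^e)$. This is $O(t)$ in all cases, and it is $O(t^2)$ if $e$ is not a split of $\mathcal T$. On the other hand, under $L$ a taxon $i$ differs from any other given taxon with probability at least $L(x^{\{i\}})\ge ct$. So for some constant $c_0>0$, every path between two taxa in $\mathcal T'$ contains a branch with $\varphi(s_e)\ge c_0t$. Call such branches heavy.

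For small $t$, the heavy branches are splits of $\mathcal T$, and they separate every pair of taxa. The three branches at one node of $\mathcal T$ cannot do this, since $N\ge4$. Hence two heavy splits $e$ and $e'$ are not adjacent in $\mathcal T$. A two-state history that changes exactly on $e$ and $e'$ produces a pattern of parsimony score 2 on $\mathcal T$, and this pattern has probability $O(t^2)$ under $L$. With $\sigma=s_e\wedge s_{e'}$, we conclude from (4.1) that

$$c_0t\le\varphi(\sigma)\le Ct,\qquad\psi(\sigma)=O(t^2).$$

For $\theta>0$, put $\Theta=\max(1,\theta)$. Then $|(\theta u\wedge1)-\theta(u\wedge1)|\le\Theta^3(u\wedge1)^2$ for all $u\ge0$, because the left side vanishes when $u\le1/\Theta$ and never exceeds $\Theta$. Therefore

$$|\varphi(\theta\sigma)-\theta\varphi(\sigma)|\le C\Theta^3t^2.$$

Choose a constant $\theta_0\ge1$ so large that, for small $t$, $\varphi(\theta_0\sigma)$ exceeds $t$ and exceeds the value of $\varphi$ at every branch length. All lengths are then less than $\theta_0\sigma$, and there is a $\sigma'\le\theta_0\sigma$ with $\varphi(\sigma')=t$. The last display also gives $\sigma'\ge c\sigma$, and we have $\psi(\sigma')\le\theta_0^2\psi(\sigma)$. Rescale so that $\sigma'=t$. Then $M_1=1$, $M_2=O(1)$, and all lengths are $O(t)$.

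Lemma 4.1 with 2 in place of $m$, together with (4.4), now gives $J_{ab}s_U=J_{ab}^\circ g_U+O(t^{3/2})$. Summing over $a\ne b$ gives $s_U=g_U+O(t^{3/2})$, so the pendant lengths are at least $\kappa t/2$. For $2\le j\le m$, let $x_j$ be the pattern given by Lemma 4.2 for $\mathcal T$ and $\mathcal T'$. By (4.2), $ct^mM_m\le L(x_m)=O(t^m)$. This proves (a).

By Lemma 4.1,

$$L(x)-P(x)=\sum_{j<m}\Big[(M_j-\mu_j)A_j(x)+\mu_j\big(A_j(x)-A_j^\circ(x)\big)\Big]+O(t^m).\tag{4.5}$$

Put $b_j=t^j|M_j-\mu_j|$, so that $b_0=b_1=0$. Apply (4.5) to $x_j$, where $2\le j<m$. The terms of index less than $j$ vanish. Also $A_j(x_j)\ge ct^j$, since it is a sum of nonnegative terms, one of which comes from $j$ pendant changes. Hence

$$b_j\le C\Big(t^{(m+j)/2}+t^jd+\sum_{j<i<m}b_i\Big).$$

Downward induction on $j$ gives

$$b_j\le C\big(t^{(m+j)/2}+t^jd\big).\tag{4.6}$$

For every pattern, the terms of (4.5) with $j\ge2$ and the remainder are therefore $O(t^{1+m/2}+t^2d)$. Taking $x=x^U_{ab}$ and using (4.4), we find

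$$|J_{ab}s_U-J^\circ_{ab}g_U|\le C\Big(t^{m/2}\sqrt{P(x^U_{ab})}+t^{1+m/2}+t^2d\Big).\tag{4.7}$$

The right side is $O(t^{(m+1)/2}+t^2d)$. Summing over $a\ne b$ gives the same bound for $|s_U-g_U|$. Taking $U$ to be one taxon then gives it for $t|J_{ab}-J_{ab}^\circ|$. The constant patterns in (4.5) give $|\pi_a-\pi_a^\circ|\le C(t^{m/2}+td)$. Altogether,

$$d\le C\big(t^{(m-1)/2}+td\big).$$

For small $t$ this bounds $d$ as claimed, and (4.6) completes the proof of (b).

Finally, suppose that $V$ is absent from $\mathcal T'$, so that $s_V=0$. Since $P(x^V)\le C(g_V+t^2)$, inequality (4.7) gives

$$g_V\le C\big(t^{m/2}\sqrt{g_V}+t^{1+m/2}\big).$$

Hence $g_V=O(t^m+t^{1+m/2})=O(t^{1+m/2})$. ■

***THEOREM 4.4***

*Let $m\ge2$ and $N\ge2m$. Suppose that $\mathcal F$ contains a distribution $G$ with $G_j=\mu_j$ for $j<m$ and $G_m<\infty$. There is a constant $C$ such that, for all sufficiently small $t$ and every true tree of scale $t$, every internal branch longer than $Ct^{1+m/2}$ is recovered. In particular, maximum likelihood is consistent if all internal branches are this long.*

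*Proof.* Let $L^G$ be the true model with $\mu$ replaced by $G$. By Lemma 4.1, whose second formula applies equally to $G$, we have $P(x)-L^G(x)=O(t^m)$. By (4.1), a history has probability at most $C\prod_{e\in E}g_e$ under $P$. It has probability at least $c\prod_{e\in E}g_e$ under $L^G$, because $\rho g\wedge1\ge(\rho\wedge1)g$ for $g\le1$. Thus $P/L^G$ is bounded, and

$$D(P,L^G)\le\chi^2(P,L^G)<C_1t^m$$

for a constant $C_1$.

With probability 1 the empirical distribution $R$ converges to $P$. Eventually, therefore, $D(R,L^G)<C_1t^m$ and $H(P,R)\le t^{m/2}$. Every maximum likelihood topology then carries a model $L$ with $D(R,L)<C_1t^m$, so that $H(P,L)\le(1+\sqrt{C_1})t^{m/2}$. Apply Proposition 4.3(c). ■

## 5. BRANCHES THAT ARE REJECTED

We first compute the misfit of every topology when the true tree is a star with $m$ long branches. The best topologies turn out to place the long branches together. We then add a true branch that conflicts with this grouping, and show that it can have length of order $t^{1+m/2}$ without changing the outcome.

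### 5.1. *FITTING A STAR*

Let $P_*$ be the true model with all internal lengths zero and pendant lengths $\omega_it$, where the $\omega_i\in[\kappa,1]$ are fixed. Put $\omega_U=\prod_{i\in U}\omega_i$. By (4.1),

$$ct^{h(x)}\le P_*(x)\le Ct^{h(x)}.$$

A pattern with $h(x)=j<N/2$ has a majority state $a$ and a *minority set* $U$, consisting of the $j$ taxa in other states. Its *simple history* gives every internal node the state $a$. Put $q(x)=\pi_a^\circ\prod_{i\in U}Q^\circ_{ax_i}$.

***LEMMA 5.1***

*Let $2\le j<N/2$. Consider a sequence of models with $t\to0$, $Q\to Q^\circ$, pendant lengths $(\omega_i+o(1))t$, all lengths $O(t)$, $M_1\to1$, and $M_{j+1}=O(1)$.*

*(a) If $h(x)=j$ and $x$ has minority set $U$, its simple history has probability $t^j\omega_Uq(x)(M_j+o(1))$.*

*(b) If $s_U=O(t^j)$, the history for $x^U_{ab}$ that changes only on a branch $U$ has probability $J^\circ_{ab}s_U+o(t^j)$.*

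*(c) A history with $\prod_{e\in E}s_e=o(t^j)$ has probability $o(t^j)$.*

*Proof.* The rates above $1/t$ have total mass at most $t^{j+1}M_{j+1}$ and may be ignored. For $\rho\le1/t$, the probability in (a) is $\pi_a\prod_{i\in U}(\rho s_iQ_{ax_i})+O((\rho t)^{j+1})$, and that in (b) is $J_{ab}\rho s_U(1+O(\rho t))$. The probability in (c) is $O((\rho t)^{j+1})$ if $|E|>j$, and is $O(\rho^{|E|}\prod_{e\in E}s_e)$ otherwise. Integrating proves all three statements. ■

On the star itself, any history other than the simple one has at least $N-j>j$ changes. Hence

$$P_*(x)=t^j\omega_Uq(x)(\mu_j+o(1))\qquad\text{when }2\le h(x)=j<N/2.\tag{5.1}$$

From now on we root each topology at an internal node chosen so that at most $N/2$ taxa lie below any branch. The set of taxa below a branch is its *cluster*. In any history, the clusters of the branches in $E$ cover every taxon whose state differs from that of the root.

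Suppose that $\mathcal F$ falls short of $\mu$ at order $m<N/2$, with $G$ as in Section 3. For a pattern with minority set $U$ of size $m$, put $r(x)=J_{ab}^\circ$ if $x=x^U_{ab}$, and $r(x)=0$ if $x$ is not of this form. For $\gamma\ge0$ define

$$K(\gamma)=\sum_xf\big(\mu_mq(x),\ G_mq(x)+\gamma r(x)\big),$$

where the sum is over the patterns with one given minority set of size $m$. The choice of that set does not matter. We have $K'(0)=1-\mu_m/G_m<0$, and $K(\gamma)\to\infty$ as $\gamma\to\infty$. So $K$ attains its minimum at some $\gamma^*>0$, and $\Delta=K(0)-K(\gamma^*)$ is positive.

Let $\Gamma(\mathcal T')$ be the sum of $\omega_U$ over the sets $U$ of size $m$ that are splits of $\mathcal T'$.

***PROPOSITION 5.2***

*If $\mathcal F$ falls short of $\mu$ at order $m$ and $N>2m$, then for every topology $\mathcal T'$,*

$$\lim_{t\to0}\ t^{-m}S_{P_*}(\mathcal T')=K(0)\sum_{|U|=m}\omega_U-\Delta\,\Gamma(\mathcal T').$$

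*Proof.* Consider first a sequence of models on $\mathcal T'$ that satisfies the hypotheses of Lemma 5.1 with $j=m$, that has $M_m\to G_m$, and whose clusters satisfy

$$s_V=o(t^{|V|})\ \text{ if }2\le|V|<m,\qquad s_V=O(t^m)\ \text{ if }|V|\ge m.\tag{5.2}$$

Let $x$ have a minority set $U$ of size $m$. We claim that every history for $x$ has $\prod_{e\in E}s_e=o(t^m)$, except for the simple history and a single change on a branch $U$. There are three cases.

- If all changes are on pendant branches and the history is not simple, there are at least $N-m>m$ changes.
- If there is a change on a cluster of size at least $m$, then either there is another change, making the product $O(t^{m+1})$, or that cluster is $U$.
- Otherwise all the clusters have size less than $m$, one of them belongs to an internal branch, and together they cover at least $m$ taxa. The claim follows from (5.2).

Put $\gamma_U=s_U/(\omega_Ut^m)$. This is bounded, and it is zero unless $U$ is a split of $\mathcal T'$. Lemma 5.1 gives $L(x)=t^m\omega_U(G_mq(x)+\gamma_Ur(x)+o(1))$. Since $f$ is homogeneous of degree 1, (5.1) yields

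$$\sum_{h(x)=m}f(P_*(x),L(x))=t^m\sum_{|U|=m}\omega_UK(\gamma_U)+o(t^m).\tag{5.3}$$

For the upper bound on the misfit, take $F=G$, $Q=Q^\circ$, and the true pendant lengths. Give each cluster $U$ of size $m$ the length $\gamma^*\omega_Ut^m$, and give the other internal branches length zero. Property (ii), applied to a constant sequence, shows that $G_{m+1}<\infty$. So (5.3) applies, and it gives the asserted value.

The remaining patterns contribute $o(t^m)$. Indeed, $L(x)\ge ct^{h(x)}$ by (4.2). If $h(x)<m$, then Lemma 4.1 gives $L(x)-P_*(x)=O(t^m)$, so the contribution is $O(t^{2m-h(x)})$. If $h(x)>m$, every history has $\prod_{e\in E}s_e=O(t^{m+1})$, so $L(x)=o(t^m)$ by Lemma 5.1(c). The contribution is then at most $CP_*(x)+L(x)=o(t^m)$.

For the lower bound, take any sequence $t\to0$ and models on $\mathcal T'$, with $F\in\mathcal F$, that come within $o(t^m)$ of the misfit. By the upper bound they satisfy $H(P_*,L)=O(t^{m/2})$, so we may rescale them as in Proposition 4.3. Then $Q\to Q^\circ$, the pendant lengths are $(\omega_i+o(1))t$, $M_j\to\mu_j$ for $j<m$, and $M_m$ is bounded.

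The mass of $F$ above $1/t$ is at most $tM_1\to0$. The distributions $F$ are therefore tight, and by uniform integrability every weak limit has the first $m-1$ moments of $\mu$. Pass to a convergent subsequence. Property (ii) gives $M_{m+1}=O(1)$ and $M_m\to G_m$.

It remains to check (5.2). If $|V|\ge m$, then (4.3) and (4.4) give $cs_V\le L(x^V)=O(t^m)$. If $2\le|V|<m$, then $L(x^V)=(1+o(1))P_*(x^V)$ by (4.4). By Lemma 5.1(a) and (5.1), the simple history alone contributes $(1+o(1))P_*(x^V)$. The single change on $V$ must therefore contribute $o(t^{|V|})$, and (4.3) gives $s_V=o(t^{|V|})$.

Thus (5.3) holds. The lower bound follows because $K(\gamma_U)\ge K(\gamma^*)$ and all other terms of $D$ are nonnegative. ■

### 5.2. *EXAMPLE WITH $m$ LONG BRANCHES*

A *cherry* is a split with two taxa on one side. Every topology has one.

***THEOREM 5.3***

*Suppose that $\mathcal F$ falls short of $\mu$ at order $m$ and that $N>2m$. Let $\mathcal T$ be any topology, let $V$ be a cherry of $\mathcal T$, and let $\Lambda$ be a set of $m$ taxa containing exactly one of the two taxa of $V$. Give the taxa in $\Lambda$ pendant length $t$ and the others pendant length $\kappa t$.*

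*There is a constant $c>0$ such that, for all sufficiently small $t$, the branch $V$ is rejected if $g_V\le ct^{1+m/2}$ and the other internal branches are sufficiently short.*

*Proof.* Take $\omega_i=1$ on $\Lambda$ and $\omega_i=\kappa$ elsewhere. We first show that every topology maximizing $\Gamma$ has the split $\Lambda$. Since $N>2m$, the splits of size $m$ in one topology are disjoint sets, so there are at most $\lfloor N/m\rfloor$ of them. If $U$ contains $l$ taxa of $\Lambda$, strict convexity gives

$$\omega_U=\kappa^{m-l}\le\kappa^m+\frac lm(1-\kappa^m),$$

with equality only for $l=0$ and $l=m$. Hence $\Gamma\le\lfloor N/m\rfloor\kappa^m+1-\kappa^m$, and equality requires the split $\Lambda$. Equality is attained by $\Lambda$ together with $\lfloor N/m\rfloor-1$ further disjoint sets.

By Proposition 5.2, there is therefore a constant $\beta>0$ with the following property. For all small $t$ there is a model $L^+$, with rate distribution in $\mathcal F$, such that $D(P_*,L^+)=O(t^m)$ and

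$$S_{P_*}(\mathcal T')\ge D(P_*,L^+)+\beta t^m\quad\text{whenever }\Lambda\text{ is not a split of }\mathcal T'.\tag{5.4}$$

Next, let $R$ be any distribution with

$$\chi^2(R,P_*)<\delta^2t^m,\tag{5.5}$$

where $\delta\le1$ is a constant to be chosen. For any model $L$ that gives all patterns positive probability,

$$D(R,L)-D(R,P_*)-D(P_*,L)=\sum_x\big(R(x)-P_*(x)\big)\log\frac{P_*(x)}{L(x)}.$$

Suppose that $H(P_*,L)\le Bt^{m/2}$. By Proposition 4.3(a) and (4.2), the ratio $w=P_*/L$ is bounded above. Consequently $|\log w|\le C|1-w^{-1/2}|$, and $\sum_xP_*(x)\log^2w(x)\le CH(P_*,L)^2$. The Cauchy–Schwarz inequality gives

$$|D(R,L)-D(R,P_*)-D(P_*,L)|\le C_B\,\delta t^m,\tag{5.6}$$

where $C_B$ does not depend on $\delta$. In particular, $D(R,L^+)=O(t^m)$ uniformly in $\delta$.

Suppose that a maximum likelihood topology for $R$ lacks the split $\Lambda$. It carries a model $L$, with $F\in\mathcal F$, such that $D(R,L)\le D(R,L^+)+t^{m+1}$. By the triangle inequality, both $L$ and $L^+$ lie within Hellinger distance $Bt^{m/2}$ of $P_*$, for a constant $B$ independent of $\delta$. Then (5.4) and (5.6) give

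$$D(R,L)-D(R,L^+)\ge(\beta-2C_B\delta)t^m.$$

Fix $\delta\le\beta/(4C_B)$. For small $t$ we have a contradiction. So under (5.5) every maximum likelihood topology has the split $\Lambda$, and therefore lacks the incompatible split $V$.

Finally, let $P$ be obtained from $P_*$ by giving $V$ the length $g$. At rate $\rho$, the transition matrix on $V$ differs from the identity by $O(\rho g)$. Whatever the state at the center of the star, a pattern $x$ requires at least $h(x)-2$ changes on the pendant branches outside $V$. Hence

$$|P(x)-P_*(x)|\le Cg\,t^{\max(h(x)-2,\,0)},\qquad\text{and so}\qquad\chi^2(P,P_*)\le Cg^2/t^2.$$

Thus $P$ satisfies (5.5) if $g\le ct^{1+m/2}$ with $c$ small. For fixed $t$, condition (5.5) is open. It continues to hold when the other internal branches receive sufficiently small positive lengths, and with probability 1 it eventually holds for the empirical distribution. ■

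Combining Theorems 4.4 and 5.3 gives the main result.

***THEOREM 5.4***

*If $\mathcal F$ falls short of $\mu$ at order $m$ and $N>2m$, there are positive constants $c$ and $C$ such that*

$$c\,t^{1+m/2}\le\lambda(t)\le C\,t^{1+m/2}$$

*for all sufficiently small $t$. In particular, by Proposition 3.1, the orders in Table 1 hold.*

## 6. INCONSISTENCY FOR GENERAL FAMILIES

A family may overshoot a moment instead of falling short of it. In that case it accounts for too many simultaneous changes, and a short true branch is estimated to have length zero. A single tree can test for both kinds of error at all orders up to a given one. This allows us to treat families about which almost nothing is assumed.

In this section $P_*$ is the star with all pendant lengths equal to $t$, and $R$ is a distribution satisfying

$$\max_x|R(x)-P_*(x)|<t^N.\tag{6.1}$$

Since $h(x)<N$, this implies $R(x)/P_*(x)\to1$ for every $x$ as $t\to0$.

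***LEMMA 6.1***

*Consider a sequence with $t\to0$, $Q\to Q^\circ$, pendant lengths $(1+o(1))t$, $M_1=1$, and $M_2=O(1)$. Uniformly over topologies and over internal lengths in $[0,t]$, every internal branch $V$ satisfies*

$$\frac{\partial L(x)}{\partial s_V}=O(1),\qquad\frac{\partial D(R,L)}{\partial s_V}=1-\sum_{a\ne b}J^\circ_{ab}\frac{R(x^V_{ab})}{L(x^V_{ab})}+o(1).$$

*Proof.* Define $Z(x^V_{ab})=J_{ab}$, let $Z=-\sum_{b\ne a}J_{ab}$ on the constant pattern $a$, and let $Z=0$ on all other patterns. Differentiation replaces the matrix on $V$ by $\rho Qe^{\rho s_VQ}$. For $\rho t\le1$, the derivative of $L_\rho(x)$ is therefore $\rho(Z(x)+O(\rho t))$.

For $\rho t>1$, the rows of each pendant transition matrix are within $Ce^{-c\rho t}$ of $\pi$. The conditional probability of the states of the taxa in $V$, given the state at the lower end of the branch, is then within $Ce^{-c\rho t}$ of a constant. Since $Q$ annihilates constants, the derivative is $O(\rho e^{-c\rho t})=O(1/t)$.

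In both cases the derivative is $yZ(x)+O(ty^2)$, where $y=\rho\wedge t^{-1}$. It is bounded for fixed $t$, so we may differentiate under the integral to obtain $\partial L(x)/\partial s_V=Z(x)+O(t)$. The ratios $R/L$ are bounded by (4.2), and they tend to 1 on constant patterns. Substituting in $\partial D=-\sum_x(R/L)\,\partial L$ proves the lemma. ■

A *caterpillar* is a topology whose internal nodes form a path.

***THEOREM 6.2***

*Suppose that $\mathcal F$ has a member with positive mean and finite variance, and that no weak limit of members of $\mathcal F$ has the same first $n$ moments as $\mu$. Let $N\ge3n$, and let $\mathcal T$ be a caterpillar with pendant lengths $t$.*

*If $t$ is sufficiently small and the internal branches are then sufficiently short, then with probability 1, for all sufficiently large samples, $\mathcal T$ is not the unique maximum likelihood topology. In particular, $\lambda(t)>0$.*

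*Proof.* The mean can be matched by rescaling, so $n\ge2$. Since (6.1) is an open condition, it suffices to show that for small $t$ no $R$ satisfying it has $\mathcal T$ as its unique maximum likelihood topology. Suppose, to the contrary, that such distributions exist along a sequence $t\to0$.

Fitting the star with a member of $\mathcal F$ of mean 1 and finite variance shows, as in Theorem 4.4, that $S_R(\mathcal T)=O(t^2)$. Choose a model $L$ on $\mathcal T$, with $F\in\mathcal F$, for which $D(R,L)$ is less than $S_R(\mathcal T)+t^N$ and less than the misfit of every other topology. Rescale it by Proposition 4.3 with $m=2$. It then satisfies the hypotheses of Lemma 6.1, and its internal lengths are $o(t)$. Replace these lengths by values in $[0,t]$ that minimize $D(R,L)$, keeping all other parameters fixed.

Every internal length is positive, since otherwise $L$ would also belong to another topology. So $\partial D/\partial s_V\le0$, and Lemma 6.1 gives

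$$\sum_{a\ne b}J^\circ_{ab}\frac{R(x^V_{ab})}{L(x^V_{ab})}\ge1-o(1)\tag{6.2}$$

for every cluster $V$ with at least two taxa. For some $a$ and $b$, therefore, $L(x^V_{ab})\le2R(x^V_{ab})=O(t^{|V|})$. By (4.3) and (4.2),

$$s_V=O(t^{|V|}),\qquad M_{|V|}=O(1).\tag{6.3}$$

These clusters form two chains, and they include every size from 2 to $\lfloor N/2\rfloor\ge n+1$. In particular, $M_{n+1}$ is bounded. Pass to a subsequence along which $F$ converges weakly to a distribution $F^*$. Then $M_j\to F_j^*$ for $j\le n$.

For a cluster $V$ of size $j$ with $2\le j\le n$, Lemma 5.1(a) and (5.1) bound each ratio in (6.2) by $\mu_j/F_j^*+o(1)$. Hence $F_j^*\le\mu_j$. By hypothesis the inequality is strict for some such $j$, which we now fix.

The clusters with between 2 and $j$ taxa cover at most $2j$ taxa. Since $N\ge3j$, we can choose a set $U$ of $j$ taxa disjoint from all of them. Consider a history for $x^U_{ab}$. If the root state is not $a$, the clusters of the changes cover at least $N-j>j$ taxa. If the root state is $a$, they cover $U$, and their sizes sum to $j$ only for the simple history. By (6.3) and Lemma 5.1, all other histories contribute $o(t^j)$. Thus

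$$R(x^U_{ab})/L(x^U_{ab})\to\mu_j/F_j^*>1\qquad\text{for all }a\ne b.\tag{6.4}$$

Now shrink to zero every branch whose cluster has more than $j$ taxa. By (6.3) and Lemma 6.1, this changes $D(R,L)$ and each $L(x)$ by $O(t^{j+1})$. The split $U$ is compatible with the remaining branches. Insert it, and let its length grow from 0 to $\eta t^j$. Each $L(x)$ changes by $O(\eta t^j)$, so for a small constant $\eta>0$ the ratios in (6.4) stay above a constant greater than 1. By Lemma 6.1, $D(R,L)$ falls by at least $ct^j$. The resulting model has $D(R,L)<S_R(\mathcal T)$, a contradiction. ■

***COROLLARY 6.3***

*Suppose that $\mu$ is determined by its moments and is not a weak limit of members of $\mathcal F$, and that $\mathcal F$ has a member with positive mean and finite variance. Then the conclusion of Theorem 6.2 holds for every sufficiently large $N$.*

*Proof.* If no $n$ satisfied the hypothesis of Theorem 6.2, then for each $n$ some member of the weak closure of $\mathcal F$ would share its first $n$ moments with $\mu$. These distributions would converge to $\mu$ by the method of moments, placing $\mu$ in the closure. ■

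For example, the corollary applies to the gamma family, with or without an invariable class, whenever the true distribution has finitely many rates and at least two of them are positive.

## 7. DISCUSSION

On short trees, the protection given by a rate model is governed by the number of moments it can match. Each further moment adds one half to the exponent in Theorem 4.4. A free rate class supplies two moments, while an invariable class or a gamma shape parameter supplies one. The guarantee survives any enlargement of the family, even to the family of all distributions, because Proposition 4.3 assumes nothing about the fitted rates. In this sense the improvement anticipated in [1] does take place, and Theorem 5.4 measures it.

The example in Section 5 is a higher-order form of long-branch attraction. A single fitted rate predicts too few characters that change on two long branches together, and the likelihood compensates by joining those branches. With $k$ classes, the corresponding shortage first appears for $2k$ branches together. The false branch that is introduced has length only of order $t^{2k}$, yet it displaces a true branch of order $t^{k+1}$. For $k\ge2$, therefore, the length of the spurious branch greatly understates the length of the branch that has been lost.

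Several limits of these results should be kept in mind. The number of taxa is fixed, the pendant branches are comparable in length, and we have not estimated the constants. In Theorem 5.3 the internal branches other than the rejected one may be much shorter than it. We have therefore determined the longest branch that can be missed, but we do not claim that the same exponent is necessary for consistency when all internal branches share a common lower bound. When a family overshoots the first unmatched moment, Theorems 4.4 and 6.2 apply with enough taxa, but they leave the exact order of $\lambda(t)$ open.

Finally, the two negative theorems have different strengths. In Theorem 5.3 the true topology is eventually excluded. Theorem 6.2 also allows it to tie with others because a true branch is estimated to have length zero, a kind of failure found for ancestral maximum likelihood by Mossel et al. [17]. We do not know whether every misspecified family excludes the true topology on some tree.

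## REFERENCES

1. J. T. Chang, Inconsistency of evolutionary tree topology reconstruction methods when substitution rates vary across characters, *Math. Biosci.* 134:189–215 (1996).
2. J. Felsenstein, Cases in which parsimony or compatibility methods will be positively misleading, *Syst. Zool.* 27:401–410 (1978).
3. Z. Yang, Maximum-likelihood estimation of phylogeny from DNA sequences when substitution rates differ over sites, *Mol. Biol. Evol.* 10:1396–1401 (1993).
4. Z. Yang, Maximum likelihood phylogenetic estimation from DNA sequences with variable rates over sites: approximate methods, *J. Mol. Evol.* 39:306–314 (1994).
5. Z. Yang, A space-time process model for the evolution of DNA sequences, *Genetics* 139:993–1005 (1995).
6. D. Štefankovič and E. Vigoda, Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions, *J. Comput. Biol.* 14:156–189 (2007).
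7. F. A. Matsen and M. Steel, Phylogenetic mixtures on a single tree can mimic a tree of another topology, *Syst. Biol.* 56:767–775 (2007).
8. E. Susko, Y. Inagaki, and A. J. Roger, On inconsistency of the neighbor-joining, least squares, and minimum evolution estimation when substitution processes are incorrectly modeled, *Mol. Biol. Evol.* 21:1629–1642 (2004).
9. L. Ferretti, T. Golubchik, F. Di Lauro, M. Ghafari, J. Villabona-Arenas, K. E. Atkins, C. Fraser, and M. Hall, Biased estimates of phylogenetic branch lengths resulting from the discretised Gamma model of site rate heterogeneity, bioRxiv preprint (2024).
10. M. A. Steel, L. A. Székely, and M. D. Hendy, Reconstructing trees when sequence sites evolve at variable rates, *J. Comput. Biol.* 1:153–163 (1994).
11. E. S. Allman, C. Ané, and J. A. Rhodes, Identifiability of a Markovian model of molecular evolution with gamma-distributed rates, *Adv. Appl. Probab.* 40:229–249 (2008).
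12. E. Mossel and S. Roch, Identifiability and inference of non-parametric rates-across-sites models on large-scale phylogenies, *J. Math. Biol.* 67:767–797 (2013).
13. C. Tuffley and M. Steel, Links between maximum likelihood and maximum parsimony under a simple model of site substitution, *Bull. Math. Biol.* 59:581–607 (1997).
14. S. Roch and M. Steel, Likelihood-based tree reconstruction on a concatenation of alignments can be positively misleading, arXiv:1409.2051 (2014).
15. B. G. Lindsay, Moment matrices: applications in mixtures, *Ann. Stat.* 17:722–740 (1989).
16. G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, RI, 1975.
17. E. Mossel, S. Roch, and M. Steel, Shrinkage effect in ancestral maximum likelihood, arXiv:0802.0914 (2008).
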